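\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,booktabs,hyperref}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FC}{\mathrm{FC}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Question}
\newtheorem{online_problem}{Online Learning Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\title{Online Learning for Dynamic $k$-Clustering\\ with Independent Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textit{Dynamic $k$-Clustering}, a learner repeatedly places $k$ centers in a metric space and then pays the $p$-norm of the distances of at most $r$ adversarial clients. The best regret ratio is $\Theta(k)$ for deterministic learners and $1$ for randomized ones. We ask how much of this gain survives when the centers must randomize \textit{independently}. For every fixed finite $p$ the answer is
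$\Theta\big(\log k\cdot\min(r,\sqrt{k/\log k})^{1-1/p}\big)$. It is attained in polynomial time, and the lower bound needs no complexity assumption. For $p=\infty$ and $r\ge\sqrt k$ the answer is $\Theta(\sqrt k)$. More generally, we determine the optimal regret for all $k$, $r$ and $p$ when the centers also share $b$ random bits: the effect is to replace $k$ by $k/2^b$. In particular, $\log_2k\pm O(1)$ shared bits are necessary and sufficient for constant regret.
\end{abstract}

\section{Introduction}\label{s:intro}

\textit{Clustering problems} ask for $k$ locations from which a set of clients can be served cheaply. The cost is usually a $p$-norm of the clients' distances, with $p=1$ giving \textit{$k$-median} and $p=\infty$ giving \textit{$k$-center}. Often the locations must be fixed before the clients are known, as when a city sends out mobile testing units every morning.

Fotakis, Piliouras and Skoulakis \cite{FPS21} modeled this task as an online learning problem, \textit{Dynamic $k$-Clustering}. They proved that the best regret ratio of a deterministic learner lies between $k+1$ and $6k$. Randomization removes this barrier. The Multiplicative Weights Update algorithm (MWU) has ratio $1$, and they obtain ratio $4r$ in polynomial time, where $r$ bounds the number of clients in a round.

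Both randomized algorithms draw the $k$ locations \textit{jointly}. MWU samples one of $\binom{|V|}{k}$ placements, and the efficient algorithm uses the dependent rounding of Charikar and Li \cite{CL12}. The units therefore need a common source of randomness that is hidden from the adversary. To separate the value of randomness from the value of correlation, we give every center unlimited private coins, but let the centers share only a \textit{seed} with $s$ possible values.

\begin{online_problem}[Dynamic $k$-Clustering with $s$ Seeds]
A finite metric space $(V,d)$ is given. In round $t=1,\ldots,T$,
\begin{enumerate}
\item The learner chooses, as a function of $R_1,\ldots,R_{t-1}$, a mixture $\Pi_t$ of at most $s$ product distributions on $V^k$.
\item The adversary, who knows $\Pi_t$, chooses clients $R_t\subseteq V$ with $|R_t|\le r$.
\item The positions of the $k$ centers are drawn from $\Pi_t$. If $F_t$ is the set of occupied points, the learner pays
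$C_{R_t}(F_t)=\big(\sum_{j\in R_t}d(j,F_t)^p\big)^{1/p}$.
\end{enumerate}
\end{online_problem}

When $s=1$ the centers are independent. It is not obvious that such centers can do better than deterministic ones.

\begin{example}\label{ex:1}
Take $k+1$ points at pairwise distance $1$, with $k\ge3$. A joint draw leaves each point empty with probability $1/(k+1)$. Independent uniform draws leave each point empty with probability about $1/e$. However, let each center have its own home, and let it visit the one spare point with probability $(\ln k)/k$. Then every point is empty with probability at most $(\ln k)/k$.
\end{example}

\begin{question}\label{q:main}
What is the best regret for Dynamic $k$-Clustering when the centers are independent, and how does it improve with each shared random bit?
\end{question}

\textbf{Our Contribution and Techniques.}
We answer Question~\ref{q:main} up to constant factors for all $k,r,s$ and every fixed $p\in[1,\infty]$. The table gives the optimal regret for an unrestricted number of clients, where $\kappa=3+k/s$. Section~\ref{s:prelim} gives the dependence on $r$.
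\begin{center}
\begin{tabular}{lccc}
\toprule
& $p=1$ & $1<p<\infty$ & $p=\infty$\\
\midrule
seed only & $\kappa$ & $\kappa$ & $\kappa$\\
seed and private coins & $\log\kappa$ & $\kappa^{\frac12-\frac1{2p}}(\log\kappa)^{\frac12+\frac1{2p}}$ & $\sqrt\kappa$\\
\bottomrule
\end{tabular}
\end{center}
Thus private coins alone give an exponential improvement for $k$-median, but only a quadratic one for $k$-center. For independent centers and finite $p$, the optimal regret is reached in polynomial time.

Our algorithms first select $k+m\le2k$ candidate points. They then bound the probability with which each candidate may be left empty, and meet these bounds as in Example~\ref{ex:1} (Section~\ref{s:rounding}). When $m$ is large or $r$ is small, the bounds can be read off the fractional relaxation of \cite{FPS21}. Otherwise they come from a second learner (Section~\ref{s:poly}).

Using the seed optimally is harder, because $s$ product distributions must imitate an arbitrary distribution on exponentially many client sets. The main tool is a one-sided sparsification lemma (Section~\ref{s:seeds}). It shows that a random subset of an $N$-element set can be replaced by $O(N/h)$ slightly trimmed samples, if intersections are counted only up to $h$.

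\smallskip
\textbf{Related Work.}
After \cite{FPS21}, online learning of centers was studied with moving costs \cite{CSC23}, and by Hebbar, Ge, Kumar and Panigrahi \cite{HGKP26}, who obtain ratios $O(1)$ (randomized) and $\Theta(k)$ (deterministic) for a $k$-median version. These works place no restriction on correlation. Offline, Harris et al.\ \cite{HLPST18} study lotteries over clusterings, including how well a single clustering can match each client's expected distance. This is the case of one seed and no private coins.

The loss of a team that cannot correlate its actions is studied in game theory \cite{SK97,BCDG17,OR23}. Online algorithms with few random bits go back to \cite{RWS94}. Logarithmically many bits suffice for metrical task systems \cite{CM24} and for $k$-server on hierarchically separated trees \cite{CC26}. Those results count all random bits and do not distinguish private from shared ones. To our knowledge, neither line of work has considered clustering regret.

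We borrow several techniques. Filtering and the bipartite nearest-neighbor forest are from \cite{LV92,CGTS02}. Learning a fractional solution and rounding it obliviously is the framework of \cite{FPS21}. Treating small and large $m$ separately, with a reweighted $k$-median objective for small $m$, is taken from the offline algorithm of Chlamt\'a\v{c}, Makarychev and Vakilian \cite{CMV22}. Our sparsification lemma is related to hypergraph and submodular sparsifiers \cite{CKN20,Q24}, which give two-sided guarantees with $O(N\log N)$ weighted sets.

\section{Preliminaries and Our Results}\label{s:prelim}

Let $n=|V|>k$ and let $D$ be the diameter of $V$. For a vector $z$ and a set $A$, we write $z(A)=\sum_{u\in A}z_u$, and $z_A$ for the restriction of $z$ to $A$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Running times count arithmetic operations.

\begin{definition}\label{d:regret}
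A learner is $\alpha$-regret if there is a constant $\epsilon>0$ such that, for every metric and all $R_1,\ldots,R_T$ with $|R_t|\le r$,
\[\sum_{t=1}^T\E_{\Pi_t}[C_{R_t}(F_t)]\le\alpha\min_{|F^\ast|=k}\sum_{t=1}^TC_{R_t}(F^\ast)+\mathrm{poly}(n)\,D\,T^{1-\epsilon}.\]
\end{definition}

Throughout the paper we use the parameters
\[\gamma=1-\frac1p,\qquad\kappa=3+\frac ks,\qquad\lambda=\ln\kappa,\qquad\rho=\sqrt{\kappa/\lambda},\qquad\tau=\min(r,\sqrt\kappa).\]
Note that $\lambda,\rho,\tau\ge1$. The optimal regret turns out to be of order
\[\alpha^\ast=\begin{cases}\lambda\cdot\min(r,\rho)^\gamma&\text{if }p<\infty,\\ \tau\ln(e\kappa/\tau^2)&\text{if }p=\infty.\end{cases}\]
We start with the lower bound, which holds regardless of running time and is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{t:lower}
Even on uniform metrics, every learner with $s$ seeds has regret $\Omega(\alpha^\ast/p)$ if $p<\infty$, and $\Omega(\alpha^\ast)$ if $p=\infty$.
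\end{theorem}

In Section~\ref{s:poly} we give an efficient learner, which matches Theorem~\ref{t:lower} for every fixed finite $p$.

\begin{theorem}\label{t:poly}
Let $p\in[1,\infty]$. If $s=1$, or $r\le\rho$, or $p=1$, then there is a polynomial-time learner with $s$ seeds and regret $O(\lambda\min(r,\rho)^\gamma)$.
\end{theorem}

In Section~\ref{s:seeds} we drop efficiency and match the lower bound for all parameters. We also settle the case without private coins.

\begin{theorem}\label{t:main}
For all $k,r,s$ and $p\in[1,\infty]$, there is a learner with $s$ seeds and regret $O(\alpha^\ast)$.
\end{theorem}

\begin{theorem}\label{t:noprivate}
If each $\Pi_t$ must be supported on at most $s$ placements, the optimal regret is $\Theta(\kappa)$ for all $r$ and $p$.
\end{theorem}

\begin{remark}
The lower bounds allow a fresh, arbitrarily biased seed in every round. Our algorithms use uniform mixtures, so against an oblivious adversary one seed, drawn before the first round, serves for the entire game. Theorem~\ref{t:main} is unlikely to be efficient in general. For $s=k$ and $p=\infty$ it gives constant regret, which in polynomial time would yield a constant approximation for Min-$p$-Union \cite[Theorem~1]{FPS21}.
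\end{remark}

\section{Rounding with Independent Centers}\label{s:rounding}

Let $\Delta_V^k=\{y\in\mathbb{R}^V_{\ge0}:y(V)=k\}$. The cheapest way to connect a point $j$ to one unit of $y$ costs
\[\beta_j(y)=\int_0^D\big(1-y(\{v:d(j,v)\le\theta\})\big)_+\,d\theta.\]
The \textit{fractional connection cost} of \cite{FPS21} is $\FC_R(y)=\|\beta_R(y)\|_p$. Both functions are convex and $\mathrm{poly}(n)D$-Lipschitz, with efficiently computable subgradients. Moreover $\beta_j(\one_F)=d(j,F)$.

All our rounding schemes begin with the following step.

\begin{algorithm}[H]
\caption{Filtering}\label{alg:filter}
\begin{algorithmic}[1]
\State \textbf{Input:} A vector $\beta\in\mathbb{R}^V_{\ge0}$. \textbf{Output:} A set $K\subseteq V$, initially empty.
\For{$j\in V$ in nondecreasing order of $\beta_j$}
\State Add $j$ to $K$ if $d(j,K)>64\beta_j$.
\EndFor
\end{algorithmic}
\end{algorithm}

By construction, every client set $R$ satisfies
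\begin{equation}\label{eq:filter}
C_R(K)\le64\|\beta_R\|_p.
\end{equation}
If $|K|\le k$, we simply occupy all of $K$. So assume that $m:=|K|-k\ge1$.

For $u\in K$, let $\sigma(u)$ be the nearest other point of $K$, with ties broken by a fixed order on pairs, and let $w_u=d(u,\sigma(u))$. The edges $\{u,\sigma(u)\}$ form a forest. Hence $K$ splits into two \textit{sides}, with $u$ and $\sigma(u)$ always on different sides. The balls $B_u=\{v\in V:d(u,v)<w_u/2\}$ are disjoint. For a client set $R$ and $y\in\Delta^k_V$, put
\[R^u=\{j\in R:d(j,u)\le w_u/4\},\qquad a_u=w_u|R^u|^{1/p},\qquad x_u(y)=(1-y(B_u))_+.\]
Here $0^{1/p}=0$ also for $p=\infty$, so $a$ has at most $|R|$ nonzero entries. The lemmas of this section are proved in Appendix~\ref{app:rounding}.

\begin{lemma}\label{l:skeleton}
The following properties hold.
\begin{enumerate}
\item If $Y$ lies within one side, then $C_R(K\setminus Y)\le5C_R(K)+\|a_Y\|_p$.
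\item For every $y\in\Delta_V^k$, $\sum_ux_u(y)\ge m$ and $\|(a_ux_u(y))_{u\in K}\|_p\le4\FC_R(y)$.
\item If $\beta=\E[\beta(y)]$ for a possibly random $y\in\Delta_V^k$, then $\E[x_u(y)]\le1/32$ for all $u\in K$, and $|K|\le2k$.
\end{enumerate}
\end{lemma}

It remains to control the set $Y\subseteq K$ of unoccupied points, which we call \textit{holes}.

\begin{definition}[Budget]
A vector $z\in[0,1]^K$ supported on one side is a budget if, for some $L\ge0$, we have $z(K)\ge(1+L)m$ and at least $m$ entries of $z$ are at least $e^{-L}$.
\end{definition}

\begin{algorithm}[H]
\caption{Independent Dispatch}\label{alg:dispatch}
\begin{algorithmic}[1]
\State \textbf{Input:} A budget $z$.
\State Let $H$ be the $m$ points with the largest $z_u$. Give each center its own home in $K\setminus H$.
\For{each center independently}
\State If its home is $u$, stay there with probability $1-z_u$.
\State Otherwise go to a uniformly random point of $H$.
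\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:dispatch}
Under Algorithm~\ref{alg:dispatch}, each $u\in K$ is a hole with probability at most $z_u$. If $z$ is the indicator of $m$ points, the placement is deterministic.
\end{lemma}

Given budgets $z^1,\ldots,z^s$, the centers run Algorithm~\ref{alg:dispatch} on $z^i$ when the uniform seed equals $i$. The next lemma produces budgets with a prescribed average.

\begin{lemma}\label{l:tokens}
Let $|K|\le2k$, and let $x\in[0,1/4]^K$ be supported on one side with $x(K)\ge m/2$. In time $\mathrm{poly}(k,s)$ one can compute $s$ budgets whose average $\bar z$ satisfies $\bar z\le64\lambda x$ and vanishes wherever $x_u<m/(16k)$.
\end{lemma}

Together these steps give a rounding scheme that does not depend on the clients.

\begin{lemma}[Rounding Lemma]\label{l:rounding}
Given $y\in\Delta^k_V$, let $K$ be the output of Algorithm~\ref{alg:filter} on $\beta(y)$, and let $m=|K|-k$. In time $\mathrm{poly}(n,s)$ one can compute a uniform mixture $\Pi(y)$ of $s$ product distributions such that, for every $R$,
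\begin{enumerate}
\item $\E_{\Pi(y)}[C_R(F)]\le O(\lambda|R|^\gamma)\cdot\FC_R(y)$;
\item $\E_{\Pi(y)}[C_R(F)]\le O(\lambda^{1/p}(k/m)^\gamma)\cdot\FC_R(y)$ if $m\ge1$, and $C_R(F)\le64\FC_R(y)$ if $m\le0$.
\end{enumerate}
\end{lemma}

\section{A Polynomial-Time Online Learning Algorithm}\label{s:poly}

We use Online Gradient Descent (OGD) \cite{Z03}. It is deterministic, and on $T$ convex $G$-Lipschitz losses over a convex set of diameter $\Lambda$ its additive regret is $O(G\Lambda\sqrt T)$.

Lemma~\ref{l:rounding} is too weak only when $r$ is large and $m$ is small. In that case any $k$ points of $K$ leave few holes, so the $p$-norm can be replaced by a $1$-norm. Algorithm~\ref{alg:poly} holds $K$ fixed long enough to learn this simpler objective.

\begin{algorithm}[H]
\caption{An $O(\lambda\rho^\gamma)$-regret algorithm for $s=1$}\label{alg:poly}
\begin{algorithmic}[1]
\For{each epoch of $\lceil\sqrt T\rceil$ rounds}
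\State Obtain $y\in\Delta_V^k$ from an outer OGD. Filter $\beta(y)$ to get $K$ and $m=|K|-k$.
\If{$m\le0$ or $m>\rho$}
\State Play $\Pi(y)$ throughout the epoch.
\Else
\State Start a fresh inner OGD over $\Delta_K^k$, in the metric space $K$.
\State In round $t$, play $\Pi(y_t')$, where $y_t'$ is the inner iterate.
\State Let $n_u^t$ be the number of clients of $R_t$ whose nearest point in $K$ is $u$.
\State Give the inner OGD the loss $J_t(y')=\sum_{u\in K}(n_u^t)^{1/p}\beta_u(y')$.
\EndIf
\State Give the outer OGD the loss $\sum_{t\in\text{epoch}}\FC_{R_t}(\cdot)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{t:poly}]
We may assume $s\le k$. If $r\le\rho$ or $p=1$, run OGD on the losses $\FC_{R_t}$ and play $\Pi(y_t)$. The first item of Lemma~\ref{l:rounding} gives the claim. Otherwise $s=1$ and $r>\rho$, and we use Algorithm~\ref{alg:poly}.

Fix $F^\ast$ and an epoch. If $m\le0$ or $m>\rho$, each round costs $O(\lambda\rho^\gamma)\FC_{R_t}(y)$ by the second item of Lemma~\ref{l:rounding}, because $k/\rho\le\lambda\rho$.

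Now let $1\le m\le\rho$, and let $\pi(j)$ be the point of $K$ nearest to $j$. The triangle inequality and Lemma~\ref{l:rounding}, applied to single clients in $K$, give
\[\E[C_{R_t}(F_t)]\le C_{R_t}(K)+\sum_{u\in K}(n_u^t)^{1/p}\,\E[d(u,F_t)]\le C_{R_t}(K)+O(\lambda)J_t(y'_t).\]
Extend $\pi(F^\ast)$ to a set $F'\subseteq K$ of size $k$. Then $d(\pi(j),F')\le2d(j,K)+2d(j,F^\ast)$ for all $j$. The sum $J_t(\one_{F'})$ has at most $m$ nonzero terms, so H\"older's inequality yields
\[J_t(\one_{F'})\le m^\gamma\big\|(d(\pi(j),F'))_{j\in R_t}\big\|_p\le2\rho^\gamma\big(C_{R_t}(K)+C_{R_t}(F^\ast)\big).\]
By \eqref{eq:filter} and the regret of the inner OGD, every epoch therefore costs at most
\[O(\lambda\rho^\gamma)\sum_{t\in\text{epoch}}\big(\FC_{R_t}(y)+C_{R_t}(F^\ast)\big)+\mathrm{poly}(n)DT^{1/4}.\]
There are $O(\sqrt T)$ epochs, and the outer losses are $\mathrm{poly}(n)D\sqrt T$-Lipschitz. Hence the fractional costs sum to at most $\sum_tC_{R_t}(F^\ast)+\mathrm{poly}(n)DT^{3/4}$. Summing over the epochs completes the proof.
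\end{proof}

\section{An Optimal Online Learning Algorithm for Any Number of Seeds}\label{s:seeds}

We now round a distribution $\mu$ over $k$-subsets of $V$. Run Algorithm~\ref{alg:filter} on $\beta_j=\E_\mu[d(j,F)]$ and suppose that $m\ge1$. For $F\sim\mu$, let
\[S=\{u\in K:B_u\cap F=\emptyset\}.\]
The indicator of $S$ is $x(\one_F)$, so Lemma~\ref{l:skeleton} gives
\begin{equation}\label{eq:S}
|S|\ge m,\qquad\PP[u\in S]\le1/32,\qquad\|a_S\|_p\le4C_R(F),\qquad|K|\le2k.
\end{equation}
We want the learner's holes to meet each set not much more often than $S$ does. The lemmas of this section are proved in Appendix~\ref{app:seeds}.

\begin{definition}[Domination]
Budgets $z^1,\ldots,z^s$ are $(\Gamma,h)$-dominated if, for every $Q\subseteq K$ with $|Q|\le r$,
\[\frac1s\sum_{i=1}^s\min(1,z^i(Q))\le\Gamma\cdot\E\big[\min(h,|Q\cap S|)\big].\]
\end{definition}

\begin{lemma}\label{l:norms}
If the budgets are $(\Gamma,h)$-dominated with $h\ge1$, and $|R|\le r$, then the holes satisfy $\E\|a_Y\|_p\le2\Gamma h^\gamma\,\E\|a_S\|_p$.
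\end{lemma}

We assemble the budgets from samples of $S$. The next lemma says that the number of samples needed falls linearly with the cap $h$, with no logarithmic loss.

\begin{lemma}[Sparsification Lemma]\label{l:sparse}
There is an absolute constant $C_0$ with the following property. Let $\nu$ be a distribution over subsets of a set of size at most $N$. Let $h$ and $M\ge N/h$ be positive integers, and let $f_h(Q)=\E_{A\sim\nu}[\min(h,|Q\cap A|)]$. Then there is a list of more than $M/2$ sets $A_j$, each obtained from a set in the support of $\nu$ by deleting at most $h-1$ points, such that
\[\sum_j\min(h,|Q\cap A_j|)\le C_0Mf_h(Q)\qquad\text{for all }Q.\]
\end{lemma}

This explains the value of $\rho$. Each seed receives about $\lambda h$ sets and gives each weight $1/h$, so that its budget has mass about $\lambda m$. The $s\lambda h$ sets are enough once $s\lambda h\ge k/h$, that is, for $h\approx\rho$.

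\begin{lemma}\label{l:dominated}
In each of the following cases there exist $s$ budgets that are $(O(\Gamma),h)$-dominated.
\begin{enumerate}
\item[(a)] $\Gamma=\lambda$ and $h=\min(r,2\lceil\rho\rceil)$.
\item[(b)] $\Gamma=\tau\ln(e\kappa/\tau^2)$ and $h=1$.
\item[(c)] $\Gamma=\kappa$ and $h=1$, with every budget the indicator of $m$ points.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{t:main} and~\ref{t:noprivate}]
MWU computes, deterministically from $R_1,\ldots,R_{t-1}$, distributions $\mu_t$ over $k$-subsets with additive regret $O(nD\sqrt{Tk\log n})$ \cite{H16}. In round $t$, filter $\mu_t$ as above. If $m\le0$, occupy $K$. Otherwise choose budgets as in Lemma~\ref{l:dominated} by a fixed rule, and run Algorithm~\ref{alg:dispatch} on the budget indexed by the seed.

By convexity, $\|\beta_R\|_p\le\E_{\mu_t}[C_R(F)]$. Combining \eqref{eq:filter}, Lemma~\ref{l:skeleton}, Lemma~\ref{l:norms} and \eqref{eq:S}, we get
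\[\E_{\Pi_t}[C_{R_t}(F_t)]\le O(\Gamma h^\gamma)\cdot\E_{\mu_t}[C_{R_t}(F)].\]
Case (a) proves Theorem~\ref{t:main} for finite $p$, and case (b) proves it for $p=\infty$. Case (c) gives the upper bound of Theorem~\ref{t:noprivate}. Its lower bound is in Appendix~\ref{app:lower}.
\end{proof}

\section{Conclusion}
We determined the regret of Dynamic $k$-Clustering as a function of the randomness that the centers share. Independence costs a factor $\Theta(\log k)$ for $k$-median and up to $\Theta(\sqrt k)$ for $k$-center, and each shared bit acts like halving $k$. Two computational questions are left open. For $p=\infty$, our efficient algorithm for independent centers is optimal only up to a logarithmic factor: with many clients it gives $O(\sqrt{k\log k})$ in place of $O(\sqrt k)$. For $p>1$ and $r>\rho$, we have not determined how large $s$ can be before regret $O(\alpha^\ast)$ becomes intractable.

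\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{t:lower}}\label{app:lower}

Fix an integer $1\le m\le r$. Take the uniform metric on $N=k+m$ points and arrange them in a cycle. An \textit{interval} is a set of $m$ consecutive points. The adversary will request only intervals and singletons. If the centers occupy the complement of a uniformly random interval, the expected costs of these requests are at most
\[\bar C(I)=2m^{1+1/p}/N\qquad\text{and}\qquad\bar C(\{u\})=m/N.\]

Suppose that for every allowed $\Pi$, some such request $R$ has $\E_\Pi[C_R(F)]\ge\alpha_0\bar C(R)$. Since $\Pi_t$ is a function of the earlier requests, this defines a fixed request sequence. On it the learner pays at least $\alpha_0\sum_t\bar C(R_t)$, while the best $F^\ast$ pays at most $\sum_t\bar C(R_t)$. This sum is at least $T/N$, so the regret ratio is at least $\alpha_0$.

For $m=1$ there is always a hole. Some point is thus a hole with probability at least $1/N$, which gives regret at least $1$. If $\Pi$ is supported on $s$ placements, some point is a hole with probability at least $1/s$, which gives regret at least $(k+1)/s$. This proves the lower bound of Theorem~\ref{t:noprivate}.

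\begin{lemma}\label{l:holes}
Let the centers be independent, and let $\phi_u$ be the probability that $u$ is a hole.
\begin{enumerate}
\item Every set $I$ contains a hole with probability at least $\phi(I)/(1+\phi(I))$.
\item If $\phi_u\le\theta$ for all $u$, then $\phi(V)\ge m\log_4(1/\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P_1,\ldots,P_k$ be the laws of the centers. Distinct points $u,v$ are both holes with probability $\prod_c(1-P_c(u)-P_c(v))\le\phi_u\phi_v$. So the number $X$ of holes in $I$ has $\E[X^2]\le\phi(I)+\phi(I)^2$. The first item follows from $\PP[X>0]\ge\E[X]^2/\E[X^2]$.

Each $P_c$ exceeds $1/2$ on at most one point. Hence there is a set $H$ of $m$ points on which all $P_c$ are at most $1/2$. Let $y_u=\sum_cP_c(u)$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, each $u\in H$ has $\theta\ge\phi_u\ge4^{-y_u}$. Each of the other $k$ points has $\phi_u\ge1-y_u$. Therefore
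\[\phi(V)\ge k-y(V\setminus H)=y(H)\ge m\log_4(1/\theta).\qedhere\]
\end{proof}

\begin{lemma}\label{l:lower}
If $G=k/(sm^{1+\gamma})>1$, every learner with $s$ seeds has regret at least
$\frac{m^\gamma}{34}\min\big(\frac k{sm^2},\ln G\big)$.
\end{lemma}
\begin{proof}
Let $\theta=G^{-1/2}$. Each product component of $\Pi$ is of one of the three types below, so some type has total weight at least $1/3$. A request that contains a hole costs at least $1$.

\textit{Type 1: some interval has $\phi(I)\ge1$.} One such component has weight at least $1/(3s)$. By Lemma~\ref{l:holes}, its interval costs at least $1/(6s)$ under $\Pi$. The ratio to $\bar C(I)$ is at least $m^\gamma k/(12sm^2)$.

\textit{Type 2: some point has $\phi_u>\theta$.} In the same way, a singleton costs at least $\theta/(3s)$. The ratio is at least $\theta k/(3sm)=m^\gamma\sqrt G/3\ge m^\gamma(\ln G)/3$.

\textit{Type 3: neither holds.} By Lemma~\ref{l:holes}, under every such component a uniformly random interval costs at least $\frac m{2N}\phi(V)\ge\frac{m^2}{2N}\log_4(1/\theta)$. So some interval has ratio at least $m^\gamma\log_4(1/\theta)/12\ge m^\gamma(\ln G)/34$ under $\Pi$.
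\end{proof}

We now prove Theorem~\ref{t:lower}. If $\lambda\le4$, then $\alpha^\ast=O(1)$ and the bound of $1$ suffices. So let $\lambda>4$, which gives $k/s\ge0.9\kappa$.

For finite $p$, take $m=\lfloor\min(r,\rho)\rfloor$. Then $k/(sm^2)\ge\lambda/2$. The quantity $G'=\kappa/m^{2-1/p}$ is at least $\lambda>4$, and at least $\kappa^{1/(2p)}$. Hence $G\ge G'/2\ge\sqrt{G'}$ and $\ln G\ge\lambda/(4p)$. Lemma~\ref{l:lower} gives $\Omega(\alpha^\ast/p)$.

For $p=\infty$, Lemma~\ref{l:lower} gives $(m/34)\ln G$ with $G=k/(sm^2)$. If $\tau\ge2$, take $m=\lfloor\tau/2\rfloor$, so that $G\ge e\kappa/\tau^2$. Otherwise take $m=1$. In both cases the bound is $\Omega(\alpha^\ast)$. \qed

\section{Omitted Proofs of Section~\ref{s:rounding}}\label{app:rounding}

\subsection{Proof of Lemma~\ref{l:skeleton}}
Let $u$ be the point of $K$ nearest to a client $j$. If $u\notin Y$, then $d(j,K\setminus Y)=d(j,K)$. If $u\in Y$, then $\sigma(u)\notin Y$, so $d(j,K\setminus Y)\le d(j,K)+w_u$. This is at most $5d(j,K)$ unless $j\in R^u$. The first item follows by Minkowski's inequality.

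Since the balls are disjoint, $\sum_ux_u(y)\ge|K|-y(V)=m$. A unit of connection must take at least $x_u(y)$ from outside $B_u$. Hence $\beta_u(y)\ge x_u(y)w_u/2$, and $\beta_j(y)\ge x_u(y)w_u/4$ for $j\in R^u$. The sets $R^u$ are disjoint, so the second item follows.

Finally, distinct $u,v\in K$ satisfy $d(u,v)>64\max(\beta_u,\beta_v)$. Thus $\E[x_u(y)]\le2\beta_u/w_u\le1/32$. Summing over $u$ gives $m\le|K|/32$, so $|K|\le2k$. \qed

\subsection{Proof of Lemma~\ref{l:dispatch}}
A point $u\notin H$ is a hole exactly when its center leaves, which has probability $z_u$. Since $z(H)\le m$, we have $z(K\setminus H)\ge Lm$. So $u\in H$ is a hole with probability $\prod_{v\notin H}(1-z_v/m)\le e^{-L}\le z_u$. If $z$ is the indicator of $m$ points, no center leaves. \qed

\subsection{Proof of Lemma~\ref{l:tokens}}
Discard the points with $x_u<m/(16k)$, which have total mass at most $m/8$. Call a remaining point \textit{heavy} if $x_u\ge1/(64\lambda)$. If there are $m$ heavy points, let every budget be the indicator of the same $m$ of them. Otherwise discard the heavy points too. They have mass at most $m/4$, so mass at least $m/8$ remains.

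Let $q=\lfloor\kappa\rfloor\ge k/s$. Create $c_u=\lceil32\lambda x_usq\rceil$ tokens for each remaining $u$. Since $32\lambda x_usq\ge2$, we have $c_u\le64\lambda x_usq<sq$. Deal the tokens cyclically to the $s$ seeds, dealing those of each point consecutively. Let $z^i_u$ be $1/q$ times the number of tokens of $u$ that seed $i$ holds.

Then $z_u^i\le\lceil c_u/s\rceil/q\le1$ and $\bar z_u\le64\lambda x_u$. Each seed holds at least $4\lambda mq-1\ge2\lambda mq$ tokens, so $z^i(K)\ge(1+\lambda)m$. In particular $z^i$ has at least $m$ nonzero entries, each at least $1/q\ge e^{-\lambda}$. Hence $z^i$ is a budget with $L=\lambda$. \qed

\subsection{Proof of Lemma~\ref{l:rounding}}
If $m\le0$, occupy $K$ and use \eqref{eq:filter}. Otherwise let $x$ be the restriction of $x(y)$ to the side of larger mass, and dispatch with the budgets of Lemma~\ref{l:tokens}. Then $\PP[u\in Y]\le\bar z_u$. By \eqref{eq:filter} and Lemma~\ref{l:skeleton}, it suffices to compare $\E\|a_Y\|_p$ with $\|(a_ux_u)_u\|_p$. First, by H\"older's inequality,
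\[\E\|a_Y\|_p\le\sum_ua_u\bar z_u\le64\lambda|R|^\gamma\,\|(a_ux_u)_u\|_p.\]
Second, $x_u\ge m/(16k)$ on the support of $\bar z$. For finite $p$, Jensen's inequality gives
\[\E\|a_Y\|_p\le\Big(\sum_ua_u^p\bar z_u\Big)^{1/p}\le(64\lambda)^{1/p}(16k/m)^\gamma\,\|(a_ux_u)_u\|_p.\]
For $p=\infty$ the same bound holds because $Y$ lies in the support of $\bar z$. \qed

\section{Omitted Proofs of Section~\ref{s:seeds}}\label{app:seeds}

\subsection{Proof of Lemma~\ref{l:norms}}
There are weights $\omega_Q\ge0$, indexed by the subsets $Q$ of the support of $a$, such that
\begin{equation}\label{eq:cover}
\|a_A\|_p=\sum_Q\omega_Q\one[Q\cap A\ne\emptyset]\qquad\text{for all }A\subseteq K.
\end{equation}
For $p=1$ use singletons, and for $p=\infty$ use the level sets of $a$. For $1<p<\infty$ we use the classical max-stability of the Fr\'echet distribution. Let $\xi$ and the $\xi_u$ be independent with distribution function $\exp(-\theta^{-p})$. Then $\max_{u\in A}a_u\xi_u$ has the law of $\|a_A\|_p\,\xi$, and $\E[\xi]<\infty$. So \eqref{eq:cover} follows by averaging the case $p=\infty$.

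Let $\tilde S$ retain each point of $S$ independently with probability $1/h$. We have $1-(1-1/h)^j\ge\min(h,j)/(2h)$. Hence, for $|Q|\le r$, Lemma~\ref{l:dispatch} and domination give
\[\PP[Q\cap Y\ne\emptyset]\le\frac1s\sum_i\min(1,z^i(Q))\le2\Gamma h\,\PP[Q\cap\tilde S\ne\emptyset].\]
By \eqref{eq:cover}, $\E\|a_Y\|_p\le2\Gamma h\,\E\|a_{\tilde S}\|_p$. Finally, $\E\|a_{\tilde S}\|_p\le h^{-1/p}\E\|a_S\|_p$, by Jensen's inequality for finite $p$ and trivially for $p=\infty$. \qed

\subsection{Proof of Lemma~\ref{l:sparse}}
Let $\delta=2^{-309}$ and $C_0=2/\delta$. We first claim that there are sets $S_1,\ldots,S_M$ in the support of $\nu$ such that, for all $Q$,
\begin{equation}\label{eq:sample}
f_h(Q)\le\delta h\quad\Longrightarrow\quad|\{j:|Q\cap S_j|\ge h\}|<M/2.
\end{equation}
Draw the $S_j$ independently from $\nu$. Independently, let $W$ contain each point with probability $1/h$. Let $\mathcal{E}$ be the event that $|W|\le32M$ and that some $Q'\subseteq W$ with $f_1(Q')\le32\delta$ meets at least $M/8$ of the $S_j$. Conditioning on $W$ and taking a union bound,
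\[\PP[\mathcal{E}]\le2^{32M}\cdot2^M(32\delta)^{M/8}=2^{-5M}<1/16.\]
Now condition on samples for which some $Q$ violates \eqref{eq:sample}, and let $Q'=Q\cap W$.
\begin{itemize}
\item Each $S_j$ with $|Q\cap S_j|\ge h$ meets $Q'$ with probability at least $1/2$. So $Q'$ meets at least $M/4$ samples in expectation, and at least $M/8$ with probability at least $1/8$.
\item We have $\E[f_1(Q')]\le f_h(Q)/h\le\delta$ and $\E|W|\le M$. By Markov's inequality, $f_1(Q')>32\delta$ and $|W|>32M$ each have probability at most $1/32$.
\end{itemize}
Thus $\mathcal{E}$ has conditional probability at least $1/16$. Not all samples can therefore violate \eqref{eq:sample}, which proves the claim.

Fix such samples, and let $\hat f(Q)=\sum_j\min(2h,|Q\cap S_j|)$. Let $Q_0$ maximize $\hat f-C_0Mf_h$. Comparison with the empty set gives $C_0Mf_h(Q_0)\le2hM$, that is, $f_h(Q_0)\le\delta h$. By \eqref{eq:sample}, more than $M/2$ indices have $|Q_0\cap S_j|\le h-1$. For these put $A_j=S_j\setminus Q_0$. For every $Q$,
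\[\sum_j\min(h,|Q\cap A_j|)\le\hat f(Q_0\cup Q)-\hat f(Q_0)\le C_0M\big(f_h(Q_0\cup Q)-f_h(Q_0)\big)\le C_0Mf_h(Q).\]
The second inequality uses the maximality of $Q_0$, and the third the subadditivity of $f_h$. \qed

\subsection{Proof of Lemma~\ref{l:dominated}}
We first distribute the sets of Lemma~\ref{l:sparse} among the seeds.

\begin{lemma}\label{l:bundles}
Let $\nu$ be a distribution over $\ell$-element subsets of a set of size at most $N$. Let $h,q$ be positive integers with $2(h-1)\le\ell$, and let $b\ge\ell$. Suppose that every point has marginal probability at most $\ell/(16C_0b)$. Then there are lists $\mathcal{A}_1,\ldots,\mathcal{A}_s$ of sets of size at most $\ell$ such that
\begin{enumerate}
\item each vector $z^i_u=\min\big(1,\frac1q\sum_{A\in\mathcal{A}_i}\one[u\in A]\big)$ has total mass at least $b$;
\item for all $Q$, $\ \frac1s\sum_i\sum_{A\in\mathcal{A}_i}\min(h,|Q\cap A|)\le O\big(\frac{qb}\ell+\frac N{hs}\big)f_h(Q)$.
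\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{l:sparse} with $M=\lceil\max(20sqb/\ell,N/h)\rceil$. Every $A_j$ has at least $\ell/2$ points. Taking $Q=\{u\}$ shows that each point lies in at most $M\ell/(16b)$ of the $A_j$.

Fill the lists one after another, using each index $j$ at most once. While the current vector has mass below $b$, fewer than $b$ of its entries equal $1$. So at most $M/4$ sets contain $\ell/4$ or more of these saturated points. Append any other unused set; the mass grows by at least $\ell/(4q)$. Each list receives at most $\lceil4qb/\ell\rceil\le5qb/\ell$ sets, so at most $M/4$ sets are ever used. As there are more than $M/2$ sets, a suitable one always exists. The second item is inherited from Lemma~\ref{l:sparse}.
\end{proof}

\textbf{A common reduction.}
Let $c>0$ be a sufficiently small absolute constant. Call $u$ \textit{heavy} if $\PP[u\in S]\ge c/\Gamma$, and \textit{light} otherwise. If one side has $m$ heavy points, let every budget be the indicator of the same $m$ of them. These budgets are $(\Gamma/c,1)$-dominated, which suffices in all three cases.

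Otherwise there are fewer than $2m$ heavy points, and by \eqref{eq:S} the set $S$ contains at most $m/16$ of them in expectation. With probability at least $7/8$, it therefore has at least $m/2$ light points. Hence, for one fixed side, $S$ has at least $\ell=\lceil m/4\rceil$ light points on that side with probability at least $1/4$. Let $\nu$ be the law of the first $\ell$ such points, in a fixed order, conditioned on this event. Let $x$ be the vector of marginals of $\nu$. Then
\[f_h(Q)\le4\,\E[\min(h,|Q\cap S|)],\qquad x_u\le4c/\Gamma,\qquad x(K)=\ell.\]
It suffices to prove domination with $f_h$ on the right-hand side. In each use of Lemma~\ref{l:bundles} below we have $b=O(\Gamma)$ times the size of the sets, and the marginals are $O(c/\Gamma)$. So its condition on the marginals holds for small $c$.

\textbf{Case (a).}
Let $h_0=\lceil\rho\rceil\le\kappa$. For $|Q|\le r$ we have $f_{2h_0}(Q)=f_h(Q)$, so a bound of $O(\lambda)f_{2h_0}(Q)$ suffices. If $\ell\le2h_0$, apply Lemma~\ref{l:tokens} to $2x$. It gives $\bar z(Q)\le128\lambda x(Q)=128\lambda f_{2h_0}(Q)$.

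Otherwise apply Lemma~\ref{l:bundles} with cap $h_0$, $q=h_0$ and $b=2\lambda m$. The nonzero entries of $z^i$ are at least $1/h_0\ge e^{-\lambda}$, so $z^i$ is a budget with $L=\lambda$. Moreover
\[\frac1s\sum_i\min(1,z^i(Q))\le\frac1{sh_0}\sum_i\sum_{A\in\mathcal{A}_i}\min(h_0,|Q\cap A|)\le O\Big(\lambda+\frac\kappa{h_0^2}\Big)f_{h_0}(Q)=O(\lambda)f_{h_0}(Q).\]

\textbf{Case (b).}
Let $\psi=\min(r,\ell,\sqrt\kappa)$, $g=\lceil\kappa/\psi^2\rceil$ and $L=2\ln g$. The function $\psi\ln(e^2\kappa/\psi^2)$ increases on $[1,\sqrt\kappa]$, and $\psi\le\tau$. Hence
\begin{equation}\label{eq:psi}
\psi(1+L)=O(\Gamma).
\end{equation}

We first shrink the ground set. Let $W\subseteq K$ contain each point independently with probability $1/\psi$. For an $\ell$-element set $A$, the variable $|A\cap W|$ is binomial with mean $\ell/\psi\ge1$. By the Paley--Zygmund inequality, it is at least $\ell'=\lceil\ell/(2\psi)\rceil$ with probability at least $1/8$. Therefore
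\[\E_W\Big[\PP_{A\sim\nu}[|A\cap W|\ge\ell']-\frac{\psi|W|}{32k}\Big]\ge\frac1{16}.\]
Fix $W$ for which the bracket is at least $1/16$. Then $|W|\le32k/\psi$, and the event $|A\cap W|\ge\ell'$ has probability at least $1/16$. Let $\nu'$ be the law of the first $\ell'$ points of $A\cap W$, conditioned on this event. Its marginals are at most $16x_u$, and its capped functions satisfy $f'_{h'}\le16h'f_1$ for every cap $h'$.

Apply Lemma~\ref{l:bundles} to $\nu'$ with $q=1$ and $b=m\le8\psi\ell'$. Let $H_i$ be the union of $\mathcal{A}_i$, so that $|H_i|\ge m$. The cap depends on $\ell'$.
\begin{itemize}
\item If $\ell'\ge2g$, use cap $g$. Then $\frac1s\sum_i\min(g,|Q\cap H_i|)\le O\big(\psi+\frac\kappa{\psi g}\big)gf_1(Q)=O(\psi g)f_1(Q)$.
\item If $\ell'<2g$, use cap $1$. Then $\frac1s\sum_i|Q\cap H_i|\le2g\cdot O\big(\psi+\frac\kappa\psi\big)f_1(Q)=O(\psi g^2)f_1(Q)$.
\end{itemize}
In either case,
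\begin{equation}\label{eq:H}
\frac1s\sum_i\min\big(1,g^{-2}|Q\cap H_i|\big)\le O(\psi)f_1(Q).
\end{equation}
If $\psi=\sqrt\kappa$, then $g=1$, and the indicators of the $H_i$ are the required budgets. Otherwise $\psi=\min(r,\ell)$, and we set
\[z^i_u=\max\big(g^{-2}\one[u\in H_i],\ 4(1+L)x_u\big).\]
By \eqref{eq:psi}, these entries are at most $1$ for small $c$. The mass is at least $4(1+L)\ell\ge(1+L)m$, and at least $m$ entries are at least $g^{-2}=e^{-L}$. So $z^i$ is a budget. For $|Q|\le r$ we have $x(Q)=\E_{A\sim\nu}|Q\cap A|\le\psi f_1(Q)$. Together with \eqref{eq:psi} and \eqref{eq:H}, this gives $\frac1s\sum_i\min(1,z^i(Q))\le O(\Gamma)f_1(Q)$.

\textbf{Case (c).}
Apply Lemma~\ref{l:bundles} to $\nu$ with $h=q=1$ and $b=m$. Each $z^i$ is the indicator of at least $m$ points, and $\frac1s\sum_i\min(1,z^i(Q))\le O(1+k/s)f_1(Q)$. Keep exactly $m$ points of each. \qed

\end{document}
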